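# A short proof of stability and convergence of the smoothing neural network for $l_1$–$l_p$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, He, Huang, Huang and Li introduced a smoothing neural network (SNN) that minimizes the $l_1$-norm subject to an $l_p$ bound on the residual, $1\le p\le2$. Their main theorem states that, under Slater's condition, every trajectory is stable and its primal part converges to an optimal solution. This paper gives a short, self-contained proof. Shifting the multiplier by a multiple of $e^{-t}$ absorbs the smoothing error. One differential inequality then yields a Lyapunov function and identifies the limit. The proof also shows that the dual variable converges to a Lagrange multiplier.

*Keywords:* Neural network; $l_1$-norm minimization; Smoothing approximation; Lyapunov function

## 1. Introduction

Compressed sensing seeks a sparse signal $x\in\mathbb R^n$ from noisy measurements $b=Ax+e$, where $A\in\mathbb R^{m\times n}$. When the noise is measured in the $l_p$-norm with $1\le p\le 2$, a convex recovery model is

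$$\min\ \|x\|_1\quad\text{s.t.}\quad \|Ax-b\|_p^p\le\epsilon. \tag{1}$$

Following the smoothing approach of Bian and Chen (2012), Zhao et al. (2020) proposed a differential equation for (1) whose smoothing parameter $\mu$ decays to zero. Their Theorem 3 asserts stability and convergence from every initial point under Slater's condition. Its proof, in their Eqs. (27)–(48), uses a Lyapunov function containing the smoothed objective, a squared penalty and their linearizations. The derivative is split into three parts, whose estimates use derivatives and convexity in $\mu$. The passage from the resulting Lyapunov bounds to convergence is not written out there.

For fixed $\mu$, the network is a saddle flow of the augmented Lagrangian of Rockafellar (1973). The use of squared distances for saddle flows goes back to Arrow, Hurwicz and Uzawa (1958), and Goebel (2017) treats such flows through monotonicity. Tang, Qu and Li (2020) studied the augmented flow for smooth problems with a strongly convex objective. The analysis closest to the present one is that of Centorrino, Hoteit, Balta and Lygeros (2026, Theorem 3.2). For convex, time-independent data with locally Lipschitz gradients, they show that a squared distance dissipates the squared velocity of the multiplier, and they conclude by LaSalle's principle. He (2026) proves trajectory convergence for a related second-order system, also with smooth data.

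These results do not apply directly to the SNN, whose vector field depends on time and has a discontinuous limit. For general time-dependent monotone operators, Attouch, Cabot and Czarnecki (2018, Theorem 2.1) obtain convergence of time averages under an integrability condition. That is weaker than the convergence required here.

The proof below is simpler in three respects.

(1) The smoothing error in the constraint is multiplied by a dual quantity that is not known in advance to be bounded. A shift of the multiplier removes this product, so no Gronwall estimate is needed.

(2) The Lyapunov function consists of two squares and an exponential. It contains neither the objective nor the constraint, and nothing is differentiated with respect to $\mu$.

(3) The inequality that makes this function decrease also identifies the limit. No invariance principle, Lipschitz estimate or limit of gradients is used.

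I have not seen the shift used for this purpose before. The other devices are known. Adding a multiple of the smoothing error to a Lyapunov function is already done by Zhao et al. (2020). Integrating an energy inequality at an arbitrary test point and dividing by the elapsed time is the usual ergodic argument, as in Attouch et al. (2018). Recentering the Lyapunov function at a cluster point is the argument associated with Opial (1967).

Section 2 describes the smoothing function, and Section 3 applies it to (1). Section 4 states the network and proves the theorem. Section 5 concludes.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $A_j$ for the $j$th row of $A$, and $[s]^+=\max\{s,0\}$. For $z=(x,\lambda)\in\mathbb R^n\times\mathbb R$ we use the weighted norm

$$\|z\|_w=\left(\tfrac14\|x\|^2+\tfrac12\lambda^2\right)^{1/2}.$$

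## 2. Smoothing approximation

For $\mu>0$, the network replaces $|s|$ by

$$\hat\theta(s,\mu)=\begin{cases}|s|, & |s|>\mu,\\[2pt] \dfrac{s^2}{2\mu}+\dfrac{\mu}{2}, & |s|\le\mu.\end{cases}$$

**Lemma 1.** *For $q\ge1$, the function $\hat\theta(s,\mu)^q$ is convex and differentiable in $s$. The function and its $s$-derivative are continuous on $\mathbb R\times(0,\infty)$, and*

$$0\le\hat\theta(s,\mu)^q-|s|^q\le\mu^q.$$

**Proof.** The function $\hat\theta$ is positive and continuous. Its $s$-derivative $s/\max\{|s|,\mu\}$ is jointly continuous and nondecreasing in $s$. Since $r\mapsto r^q$ is smooth, increasing and convex on $(0,\infty)$, the convexity and regularity claims follow. The bounds hold because $\hat\theta=|s|$ for $|s|>\mu$, while $|s|\le\hat\theta\le\mu$ otherwise. □

## 3. The smoothed $l_1$–$l_p$ problem

Fix $1\le p\le2$, and write (1) as the minimization of $f$ subject to $g\le0$, where

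$$f(x)=\|x\|_1,\qquad g(x)=\|Ax-b\|_p^p-\epsilon.$$

Zhao et al. (2020) make two assumptions. The first, convexity of $f$ and $g$, holds automatically. The second is the following.

**Assumption 1** (Slater's condition). There is a point $v\in\mathbb R^n$ with $g(v)<0$.

The smoothed objective and constraint are

$$\hat f(x,\mu)=\sum_{i=1}^n\hat\theta(x_i,\mu),\qquad \hat g(x,\mu)=\sum_{j=1}^m\hat\theta(A_jx-b_j,\mu)^p-\epsilon.$$

By Lemma 1, both are convex in $x$ and continuous together with their $x$-gradients, and

$$f\le\hat f\le f+n\mu,\qquad g\le\hat g\le g+m\mu^p. \tag{2}$$

## 4. Smoothing neural network

Given $\mu_0>0$, the SNN of Zhao et al. (2020, Eq. (12)) is

$$\begin{cases}\dot x=-2\nabla_x\hat f(x,\mu)-2[\lambda+\hat g(x,\mu)]^+\,\nabla_x\hat g(x,\mu),\\[2pt] \dot\lambda=-\lambda+[\lambda+\hat g(x,\mu)]^+,\end{cases}\qquad \mu=\mu_0e^{-2t}. \tag{3}$$

Let $f^*$ be the optimal value of (1). A number $\nu\ge0$ is a *multiplier* if

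$$f(u)+\nu g(u)\ge f^*\qquad\text{for all }u\in\mathbb R^n. \tag{4}$$

A *Karush–Kuhn–Tucker (KKT) pair* $(x^*,\nu)$ consists of an optimal solution and a multiplier. Equivalently, $g(x^*)\le0$, $\nu\ge0$, $\nu g(x^*)=0$, and $x^*$ minimizes $f+\nu g$. The following fact is classical, and its proof is included for completeness.

**Theorem 1.** *Under Assumption 1, a KKT pair exists.*

**Proof.** The feasible set is closed and nonempty, so the norm $f$ attains its minimum there. Put

$$\nu=\inf_{g(v)<0}\frac{f(v)-f^*}{-g(v)}\in[0,\infty).$$

Then (4) holds whenever $g(u)\le0$. If $g(u)>0>g(v)$, the convex combination $\bigl(g(u)v-g(v)u\bigr)/\bigl(g(u)-g(v)\bigr)$ is feasible. Convexity of $f$ gives $(g(u)-g(v))f^*\le g(u)f(v)-g(v)f(u)$, that is,

$$\frac{f^*-f(u)}{g(u)}\le\frac{f(v)-f^*}{-g(v)}.$$

Taking the infimum over $v$ proves (4). □

The right-hand side of (3) is continuous in $(t,x,\lambda)$. By Peano's existence theorem and the continuation theorem (Hartman, 1964, Chapter II), every initial point has a $C^1$ solution on a maximal interval $[0,\tau)$, and $\tau=\infty$ if that solution is bounded.

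Along a solution put $y=[\lambda+\hat g(x,\mu)]^+$. The second equation of (3) and the bound (2) give

$$y=\lambda+\dot\lambda\ge0,\qquad \dot\lambda\ge\hat g(x,\mu)\ge g(x),\qquad y\dot\lambda=y\,\hat g(x,\mu). \tag{5}$$

The last identity holds because $\dot\lambda=\hat g(x,\mu)$ whenever $y>0$. At each time, the convex function $\hat f(\cdot,\mu)+y\hat g(\cdot,\mu)$ has gradient $-\dot x/2$ at $x$. Its tangent inequality therefore reads

$$\tfrac12\langle x-u,\dot x\rangle\le\hat f(u,\mu)-\hat f(x,\mu)+y\bigl(\hat g(u,\mu)-\dot\lambda\bigr)\qquad\text{for all }u\in\mathbb R^n. \tag{6}$$

This gives the usual nonexpansiveness of a saddle flow.

**Theorem 2.** *If $z_1=(x_1,\lambda_1)$ and $z_2=(x_2,\lambda_2)$ solve (3) with the same $\mu_0$, then $\|z_1-z_2\|_w$ is nonincreasing on their common interval. In particular, the initial point determines the solution.*

**Proof.** Apply (6) to $z_1$ with $u=x_2$ and to $z_2$ with $u=x_1$. Add the results and use $\hat g(x_i,\mu)\le\dot\lambda_i$ to obtain

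$$\tfrac12\langle x_1-x_2,\dot x_1-\dot x_2\rangle\le-(y_1-y_2)(\dot\lambda_1-\dot\lambda_2).$$

Since $y_i=\lambda_i+\dot\lambda_i$, this says that $\frac{d}{dt}\|z_1-z_2\|_w^2\le-(\dot\lambda_1-\dot\lambda_2)^2$. □

**Theorem 3.** *Let $1\le p\le2$ and $\mu_0>0$, and let Assumption 1 hold. For every initial point in $\mathbb R^n\times\mathbb R$, the solution $z=(x,\lambda)$ of (3) exists on $[0,\infty)$ and has the following properties.*

*(a) It is Lyapunov stable: every solution $\tilde z$ with the same $\mu_0$ satisfies $\|\tilde z(t)-z(t)\|_w\le\|\tilde z(0)-z(0)\|_w$ for all $t\ge0$.*

*(b) It stays near a KKT pair $z^*=(x^*,\nu)$ if it starts near $z^*$ and $\mu_0$ is small. Precisely, with $\delta_0=n\mu_0+m\mu_0^p$,*

$$\|z(t)-z^*\|_w\le\|z(0)-z^*\|_w+\sqrt2\,\delta_0+\sqrt{(1+\nu)\delta_0}\qquad(t\ge0).$$

*(c) It converges to a KKT pair. In particular, $x(t)$ converges to an optimal solution of (1).*

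**Proof.** *Step 1: the shift and the main inequality.* Put $\delta=\delta_0e^{-t}$ and $\eta=\lambda+\delta$. Since $\dot\delta=-\delta$,

$$\dot\eta=\dot\lambda-\delta,\qquad y=\eta+\dot\eta.$$

Both smoothing errors in (2) are at most $\delta$, so (6) implies

$$\tfrac12\langle x-u,\dot x\rangle\le f(u)+\delta-f(x)+y\bigl(g(u)-\dot\eta\bigr). \tag{7}$$

For any $u\in\mathbb R^n$ and any multiplier $\nu$, define

$$V_{u,\nu}=\tfrac14\|x-u\|^2+\tfrac12(\eta-\nu)^2+(1+\nu)\delta,\qquad G_\nu=f(x)+\nu\dot\lambda-f^*.$$

Clearly $V_{u,\nu}\ge0$. Also $G_\nu\ge0$, by (4) and $\dot\lambda\ge g(x)$. The last two terms of $V_{u,\nu}$ have derivative

$$(y-\dot\eta-\nu)\dot\eta-(1+\nu)\delta=y\dot\eta-\dot\eta^2-\nu\dot\lambda-\delta.$$

Adding this to (7) cancels $y\dot\eta$ and $\delta$, and leaves

$$\boxed{\ \dot V_{u,\nu}+\dot\eta^2+G_\nu\le f(u)+y\,g(u)-f^*.\ } \tag{8}$$

*Step 2: stability.* Let $(x^*,\nu)$ be any KKT pair; one exists by Theorem 1. For $u=x^*$ the right-hand side of (8) is nonpositive, so $V_{x^*,\nu}$ is nonincreasing. The solution is therefore bounded and exists for all $t\ge0$. Part (a) now follows from Theorem 2. Part (b) follows from $\sqrt{V_{x^*,\nu}(t)}\le\sqrt{V_{x^*,\nu}(0)}$ and the triangle inequality, because $\|(x,\eta)-z\|_w\le\delta_0/\sqrt2$. Integrating (8) also gives

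$$\int_0^\infty\bigl(\dot\eta^2+G_\nu\bigr)\,dt<\infty. \tag{9}$$

*Step 3: convergence.* By (9) and boundedness, there are times $t_k\to\infty$ along which $\dot\eta\to0$, $G_\nu\to0$ and $z$ tends to a point $(\bar x,\bar\lambda)$. Then $\dot\lambda(t_k)\to0$ as well. Hence $f(\bar x)=f^*$, and (5) gives $g(\bar x)\le0$ and $\bar\lambda\ge0$. Thus $\bar x$ is optimal.

To see that $\bar\lambda$ is a multiplier, fix $u\in\mathbb R^n$ and $T>0$, and let $I_k=[t_k,t_k+T]$. By (9) and the Cauchy–Schwarz inequality, $\int_{I_k}|\dot\eta|\,dt\to0$. Consequently $\sup_{I_k}|\eta-\bar\lambda|\to0$, and

$$\int_{I_k}y\,dt=\int_{I_k}(\eta+\dot\eta)\,dt\longrightarrow T\bar\lambda.$$

Integrate (8) over $I_k$. The integral of the left-hand side is at least $-V_{u,\nu}(t_k)$, so letting $k\to\infty$ gives

$$-\tfrac14\|\bar x-u\|^2-\tfrac12(\bar\lambda-\nu)^2\le T\bigl(f(u)+\bar\lambda g(u)-f^*\bigr).$$

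Dividing by $T$ and letting $T\to\infty$ proves (4) for $\bar\lambda$.

Thus $(\bar x,\bar\lambda)$ is a KKT pair, and $V_{\bar x,\bar\lambda}$ is nonincreasing by Step 2. It tends to zero along $t_k$, and hence as $t\to\infty$. Therefore $x(t)\to\bar x$ and $\lambda(t)=\eta(t)-\delta(t)\to\bar\lambda$. □

**Remark 1.** The proof uses only the convexity and regularity of $\hat f$ and $\hat g$ stated in Section 3, together with (2). For $p=2$ these properties also hold with $\hat g=g$. Theorems 2 and 3 therefore cover the variant with an unsmoothed constraint in Zhao et al. (2020, Eq. (49)).

**Remark 2.** The bound in (b) must allow for $\mu_0$, because a KKT pair need not be a rest point of (3) while $\mu>0$. Take $m=n=p=1$, $A=1$, $b=2$ and $\epsilon=1$. Then $(1,1)$ is a KKT pair, but the solution starting there with $\mu_0=2$ has $\dot\lambda(0)=1/4$.

## 5. Conclusions

Under Slater's condition, every trajectory of the SNN is stable and converges to a KKT pair, for all $1\le p\le2$ and $\mu_0>0$. The initial multiplier may have either sign, and neither the optimal solution nor the multiplier needs to be unique. The analysis of the network rests on the tangent inequality (6). Applied to two trajectories, it gives uniqueness and stability. After the shift $\eta=\lambda+\delta_0e^{-t}$ it yields (8), which gives global existence and convergence.
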